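# MINIMAX L-ESTIMATORS OF LOCATION IN SMALL AND IN LARGE LÉVY NEIGHBOURHOODS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Collins and Wiens showed that, in a Lévy neighbourhood of a suitable symmetric distribution $G$, the L-estimator efficient at the minimum information distribution $F_0$ does not attain Huber's bound $1/I(F_0)$. We ask what the best L-estimator does attain. Under their conditions, the minimax variance over all symmetric integrable weight functions, of either sign, strictly exceeds the bound. Under their conditions for small neighbourhoods, with a score function concave on $(0,\infty)$, we find the excess asymptotically as the neighbourhood shrinks, together with weights which achieve it. For the normal law it is asymptotic to $0.739\ldots\times(\delta+\varepsilon\sqrt{2\pi})^{11/5}$, and the excess of the efficient L-estimator is about $6.8$ times as large. For symmetric errors and $\varepsilon\ge\frac14$, with $G$ smooth and strongly unimodal or a $t$-distribution on at least one degree of freedom, we determine the minimax L-estimator exactly and show that it is unique. The method is to randomize the position of a gap in the error distribution.

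*AMS subject classifications.* Primary 62F35; secondary 62G30.

*Key words and phrases.* Robust estimation, Lévy neighbourhood, L-estimators, minimax variance, least favourable mixture.

## 1. INTRODUCTION AND SUMMARY

A location parameter $\theta$ is to be estimated from independent observations with distribution function $F(x-\theta)$. All that is known of $F$ is that it belongs to the Lévy neighbourhood

$$\mathcal P=\{F\mid G(x-\delta)-\varepsilon\le F(x)\le G(x+\delta)+\varepsilon\ \text{ for all }x\}\tag{1.1}$$

of a given symmetric $G$. We take $0\le\varepsilon<\frac12$ and $\delta\ge0$, not both zero; $\delta=0$ gives a Kolmogorov neighbourhood. We write $\mathcal P^s$ for the symmetric members of $\mathcal P$, and measure the size of $\mathcal P$ by

$$r=\delta+G^{-1}(\tfrac12+\varepsilon).$$

Let $F_0$ minimize Fisher information in $\mathcal P$, and put $I_0=I(F_0)$. By the theory of Huber (1964), the minimax asymptotic variance of M-estimators is $1/I_0$.

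By an L-estimator we mean the estimator based on $\int_0^1F^{-1}(u)\,m(|2u-1|)\,du$, where $m$ is an integrable Borel function on $[0,1)$, of either sign, with $\int m=1$. Its asymptotic variance is

$$V(m,F)=\operatorname{var}_F\int_{x_0}^{X}m(|2F(y)-1|)\,dy,\tag{1.2}$$

where $x_0$ is a median of $F$. We put $V=\infty$ if the integral is not almost surely absolutely convergent. As in Collins and Wiens (1989), the results concern the functional (1.2); see Huber (1981) for conditions for asymptotic normality. We study

$$V_L=\inf_m\sup_{F\in\mathcal P}V(m,F),\qquad V_L^s=\inf_m\sup_{F\in\mathcal P^s}V(m,F)\le V_L .$$

In the contaminated normal model a trimmed mean attains Huber's bound (Jaeckel, 1971). Sacks and Ylvisaker (1972) found that, in Kolmogorov neighbourhoods of the normal law with $\varepsilon>.07$, the weight function $m_0$ efficient at $F_0$ does not attain it. Collins (1983) showed that an R-estimator does. The closest work to ours is Collins and Wiens (1989), where both conclusions are extended to Lévy neighbourhoods. Their Theorem 4 states that

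$$\sup_{F\in\mathcal P}V(m_0,F)>1/I_0.\tag{1.3}$$

Wiens (1990) gave a general necessary condition for an L-estimator to attain the bound. These results decide whether a saddle point exists. They do not give $V_L$, or the estimator to be used when there is no saddle point. Mason (1983) found minimax weight functions for a different criterion, in which the variance is standardized by a measure of scale.

In Section 2 we strengthen (1.3), under the same conditions, to $V_L^s>1/I_0$, with an explicit bound on the difference.

In Section 3 we show that this bound is asymptotically sharp. Under the conditions of Theorem 1 of Collins and Wiens, with a score function concave on $(0,\infty)$, we obtain an asymptotic equivalent of $V_L-1/I_0$ as $r\to0$, and weights which achieve it. For the normal law $\Phi$,

$$V_L-\frac1{I_0}\sim\frac{200}{231}\,\frac{45^{1/5}}{\sqrt{2\pi}}\;r^{11/5},\qquad 
\sup_{\mathcal P}V(m_0,F)-\frac1{I_0}\sim\frac{5437}{800}\Big(V_L-\frac1{I_0}\Big).$$

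Thus in small neighbourhoods $m_0$ is not minimax even among L-estimators.

In Section 4 we solve the minimax problem exactly over $\mathcal P^s$, under a condition requiring the neighbourhood to be large. It holds for all $\varepsilon\ge\frac14$ and all $\delta$ when $G$ is, for instance, normal, logistic or Cauchy. We do not obtain an exact solution for intermediate neighbourhoods, or over the whole of $\mathcal P$.

The idea of perturbing $F_0$ where its density is a squared cosine is taken from Collins and Wiens. Our lower bounds combine the efficiency argument of Chernoff, Gastwirth and Johns (1967) with the classical use of least favourable priors and equalizer rules (Hodges and Lehmann, 1950). The elementary identity (3.6) is the one behind the variance bound of Bhatia and Davis (2000).

## 2. A LOWER BOUND FOR ALL L-ESTIMATORS

We always assume:

**A)** $G$ is symmetric, with a positive, absolutely continuous density $g$, and $\xi=-g'/g$ has two continuous derivatives away from zero.

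The further conditions of Collins and Wiens are:

**B)** $\xi(0^+)\ge0$, and $2\xi'-\xi^2$ decreases strictly on $(0,\infty)$.

**C)** On $(0,\infty)$, $\xi$ is positive, $x\xi(x)$ increases strictly, $\xi(x)/x$ does not increase, and $\xi$ has no local minimum beyond the root of $x\xi(x)=1$.

Their Theorems 1 and 2 give the following, under A) and B) for all $\varepsilon,\delta$, and under A) and C) for all $\delta$ and all sufficiently large $\varepsilon$. The distribution $F_0$ is symmetric, with a positive density $f_0$ and a continuous score $\psi_0=-f_0'/f_0$. For some $a,\lambda>0$,

$$f_0(x)=f_0(0)\cos^2(\lambda x/2),\qquad\psi_0(x)=\lambda\tan(\lambda x/2)\qquad(0\le x\le a).\tag{2.1}$$

We work in the quantile scale. To a distribution $F$ associate

$$q(t)=\sup\{x\mid F(x)\le(1+t)/2\},\qquad0\le t<1 .$$

If $F\in\mathcal P$, then $q_-\le q\le q_+$, where

$$q_\pm(t)=G^{-1}\big(\tfrac{1+t}2\pm\varepsilon\big)\pm\delta$$

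and $q_+=\infty$ on $[1-2\varepsilon,1)$. Conversely, each finite, non-decreasing, right-continuous $q$ with $\max(0,q_-)\le q\le q_+$ belongs to a member of $\mathcal P^s$. A jump of $q$ is a gap in the support of $F$. Put

$$\phi_q(t)=m(0)q(0)+\int_{(0,t]}m\,dq .$$

Add the constant $m(0)x_0$ to the random variable in (1.2), and bound its variance by its second moment. This gives

$$V(m,F)\le\tfrac12\int_0^1(\phi_q^2+\phi_{\check q}^2)\,dt,\tag{2.2}$$

where $\check q$ belongs to the law of $-X$, which is also in $\mathcal P$. For symmetric $F$ there is equality, and $V(m,F)=\int\phi_q^2$.

**LEMMA 1.** Let $T$ be a random variable. Let $F_T\in\mathcal P^s$ have $q_T(0)=0$, and let $H_T$ be absolutely continuous on $[0,1]$ with $H_T(1)=0$. Suppose that, as measures on $[0,1)$,

$$E[H_T\,dq_T]=dt,\qquad E[\,|H_T|\,dq_T]\le\text{const}\cdot dt,$$

and that $E\int (H_T')^2<\infty$. Then every $m$ with $EV(m,F_T)<\infty$ satisfies

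$$1=-E\int_0^1\phi_{q_T}H_T'\,dt,\qquad\text{and hence}\qquad EV(m,F_T)\ge1\Big/E\int_0^1(H_T')^2\,dt .\tag{2.3}$$

*Proof.* By Fubini's theorem, $1=\int m=E\int H_T\,d\phi_{q_T}$. Integrate by parts on $[0,s]$. Almost surely $H_T(s)=o(\sqrt{1-s})$ as $s\to1$, and $\liminf\sqrt{1-s}\,|\phi_{q_T}(s)|=0$ because $\phi_{q_T}\in L^2$. The boundary term therefore vanishes along a sequence. This proves the identity, and the Cauchy–Schwarz inequality gives the bound. □

Let $q_0$ belong to $F_0$, and define

$$h_0=1/q_0'=2f_0(q_0),\qquad w_0=\psi_0'(q_0),\qquad\tau=2F_0(a)-1,$$
$$\Delta_+=q_+-q_0,\qquad\Delta_-=q_0-q_-,\qquad\bar w=\lambda^2/2 .$$

Then $h_0'=-\psi_0(q_0)$, $w_0=-h_0h_0''$, $h_0(1)=0$ and $\int(h_0')^2=\int w_0=I_0$. The efficient weight function is $m_0=w_0/I_0$. By (2.1), on $[0,\tau)$ the product $w_0h_0$ is constant and $w_0\ge\bar w$. Note also that $\Delta_\pm(0)=r$.

**THEOREM 1.** Assume A), and that $F_0$ has the form (2.1). Let $0<\sigma\le\tau$, and let $\alpha,\beta\in C^2[0,\sigma]$ satisfy

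$$\alpha(0)=\beta(\sigma)=0,\quad\alpha+\beta>0,\quad\alpha\le\Delta_-,\quad\beta\le\Delta_+,\quad0\le\alpha'\le q_0',\quad0\le-\beta'\le q_0' .$$

Put $\omega(t)=\alpha'(t)\int_t^\sigma\beta$, $\ \mathcal A=\int_0^\sigma\alpha\beta$ and $\mathcal B=\int_0^\sigma[(h_0\omega)']^2$. Then

$$\frac1{V_L^s}\le I_0-\frac{\bar w^2\mathcal A^2}{\mathcal A+\mathcal B}.\tag{2.4}$$

Such $\alpha,\beta$ always exist, so that $V_L\ge V_L^s>1/I_0$.

*Proof.* Let $T$ have distribution function $\alpha/(\alpha+\beta)$ on $[0,\sigma]$. Put

$$v_T=\{-\alpha,\ \beta,\ 0\}\quad\text{on }[0,T),\ [T,\sigma],\ (\sigma,1)\text{ respectively}.$$

The hypotheses ensure that $q_T=q_0+v_T$ belongs to a member of $\mathcal P^s$, with $q_T(0)=0$. On $[0,\sigma]$ we have $v_T(t)=(\alpha+\beta)(t)\,1\{T\le t\}-\alpha(t)$, and so

$$Ev_T(t)=0,\qquad Ev_T(s)v_T(t)=\alpha(s)\beta(t)\quad(s\le t).$$

Put $k_T(t)=\int_t^1v_T$, and extend $\omega$ by zero. For continuously differentiable $\varphi$,

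$$E\int\varphi k_T\,dv_T=E\int_0^\sigma v_T(t)\Big[\varphi(t)v_T(t)-\int_0^t\varphi'v_T\Big]dt=\int_0^\sigma\beta(t)\Big(\int_0^t\varphi\alpha'\Big)dt=\int\varphi\omega .$$

Thus $E[k_T\,dv_T]=\omega\,dt$. For a constant $c>0$, put

$$H_T=h_0(1-c\omega)+ck_T .$$

Since $Ek_T=0$ and $E\,dq_T=dt/h_0$, we get $E[H_T\,dq_T]=dt$. The domination required in Lemma 1 holds because $H_T$ is uniformly bounded on $[0,\sigma]$ and equals $h_0$ elsewhere.

Since $h_0'(0)=\omega(\sigma)=0$ and $\omega\ge0$,

$$\int h_0'(h_0\omega)'=\int w_0\omega\ge\bar w\int\omega=\bar w\mathcal A .$$

Hence $E\int(H_T')^2\le I_0-2c\bar w\mathcal A+c^2(\mathcal A+\mathcal B)$. Minimize over $c$ and apply Lemma 1 to obtain (2.4).

Finally, $\alpha(t)=t/h_0(0)$ and $\beta(t)=(\sigma-t)/h_0(0)$ satisfy the hypotheses when $\sigma$ is small, and give $\mathcal A>0$. □

**Remark:**

1. The variable $T$ has a density. The bound is therefore not caused by an exceptional $F$ whose gap falls at a jump of $m$.

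## 3. ASYMPTOTICALLY MINIMAX L-ESTIMATORS IN SMALL NEIGHBOURHOODS

In this section we assume A), B) and:

**D)** $\xi$ is concave on $(0,\infty)$.

These conditions hold for the normal and logistic laws, and for the densities proportional to $\exp(-|x|^k/k)$, $1<k\le2$. All limits are taken as $(\varepsilon,\delta)\to(0,0)$ in any manner, so that $r\sim\delta+\varepsilon/g(0)$.

We need the following further facts from Collins and Wiens (their Section 2, Theorem 1 and inequality (2.10)). Under A) and B), $\xi$ is positive and strictly increasing on $(0,\infty)$. For small $\varepsilon$ and $\delta$ there is an $a'\in(a,\infty]$ such that $F_0(x)=G(x-\delta)-\varepsilon$ between $a$ and $a'$, and $\psi_0$ is constant beyond $a'$. Moreover $\psi_0'(a^-)\ge\xi'(a-\delta)$.

Take $w_0$ to be left-continuous, and put $\tau'=2F_0(a')-1$. With D), these facts give:

$$w_0\text{ is non-negative and non-increasing on }[\tau,1);\quad w_0=0\text{ beyond }\tau';\quad q_0=q_+\text{ on }[\tau,\tau'].\tag{3.1}$$

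Write $\gamma=2g(0)$ and $h_+=1/q_+'=2g(q_+-\delta)$.

**LEMMA 2.** Assume A), B) and D).

i) We have $I_0\to I(G)$, $a\to0$, $\tau\sim\gamma a$ and $\bar w\tau=O(1)$. Uniformly on $[0,\tau]$,

$$h_0\to\gamma,\quad h_+\to\gamma,\quad w_0\sim\bar w,\quad w_0'=O(\bar w),\quad\Delta_++\Delta_-\sim2r .$$

ii) We have $r=o(\tau)$. Every sequence $(\varepsilon,\delta)\to(0,0)$ has a subsequence along which $\Delta_+(\tau s)/r\to\chi(s)$ uniformly on $[0,1]$. The limit $\chi$ is continuous, convex and non-increasing, with $\chi(0)=1$ and $\chi(1)=0$.

*Proof.* By D), $\xi$ grows at most linearly, while $g$ decays at least exponentially. So $I(G)<\infty$. Since $F_0\to G$ weakly and $I_0\le I(G)$, lower semicontinuity of information gives $I_0\to I(G)$.

Suppose that $a\ge a_1>0$ along a sequence. Then $\lambda$ and $f_0(0)$ stay bounded, and passing to a limit in (2.1) makes $2\xi'-\xi^2$ constant on $(0,a_1)$. This contradicts B), so $a\to0$.

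Next, $\bar wa\le\psi_0(a)=\xi(a-\delta)=O(1)$, and hence $\lambda a\to0$. The rest of i) follows from (2.1), $f_0(a)=g(a-\delta)$, $w_0'=w_0\psi_0(q_0)/h_0$, and the mean value theorem applied to $q_+-q_-$.

For ii), put $y=h_+-h_0$. Then $\Delta_+'=-y/(h_+h_0)\to0$ uniformly and $\Delta_+(\tau)=0$, so that $r=o(\tau)$. Put

$$\eta=-y'=\xi(q_+-\delta)-\psi_0(q_0),\qquad\|\eta\|=\sup_{(0,\tau]}|\eta| .$$

We have $y(\tau)=\eta(\tau)=0$ and $\eta(0^+)\ge0$. In particular $|y|\le\tau\|\eta\|$, and $\|\eta\|>0$ because $r>0$.

Let $K_0$ be the constant value of $w_0h_0$, and let $K=2(\xi'g)(q_+-\delta)$. The function $K$ is non-increasing. Since $\eta'=K/h_+^2-K_0/h_0^2$ and $K_0\tau=O(1)$,

$$h_+^2\eta'=K-K_0+O(\|\eta\|).$$

Integrate by parts over $[t,\tau]$, using $(h_+^2)'=O(1)$, to obtain, uniformly in $t$,

$$\gamma^2\eta(t)=\Lambda(t)+o(\|\eta\|),\qquad\Lambda(t)=\int_t^\tau(K_0-K).\tag{3.2}$$

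Now $\Lambda$ is concave, $\Lambda(\tau)=0$ and $\Lambda(0)\ge-o(\|\eta\|)$. It follows that $\max\Lambda\sim\gamma^2\|\eta\|$, and then that

$$\eta(t)\ge\|\eta\|\,[\min(t,\tau-t)/\tau-o(1)].$$

Two integrations give

$$\Delta_+(t)=\gamma^{-2}\int_t^\tau(u-t)\eta(u)\,du+o(\tau^2\|\eta\|),\qquad\text{whence}\quad r\asymp\tau^2\|\eta\|.\tag{3.3}$$

We may replace $\eta$ by its positive part in this integral. The main term is then convex and non-increasing, with Lipschitz constant $O(r/\tau)$. The Arzelà–Ascoli theorem completes the proof. □

Define

$$\Gamma=\int_0^\tau m_0^2\,\Delta_+\Delta_-\,dt,\qquad\Gamma_0=\int_0^\tau m_0^2\,\Delta_-^2\,dt,$$

and

$$\mu(t)=\frac1{2h_0(t)}\int_t^\tau w_0^2(\Delta_--\Delta_+)\quad(t\le\tau),\qquad\mu(t)=0\quad(t>\tau).$$

**THEOREM 2.** Assume A), B) and D), and let $(\varepsilon,\delta)\to(0,0)$.

i) With $m_*=(w_0+\mu)/\int(w_0+\mu)$,

$$V_L^s-\frac1{I_0}\ \sim\ V_L-\frac1{I_0}\ \sim\ \sup_{F\in\mathcal P}V(m_*,F)-\frac1{I_0}\ \sim\ \Gamma .$$

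ii) Whether the supremum is taken over $\mathcal P$ or over $\mathcal P^s$,

$$\sup_FV(m_0,F)-\frac1{I_0}\sim\Gamma_0,\qquad\text{and}\qquad\liminf\,\Gamma_0/\Gamma\ge\tfrac72 .$$

*Proof.* It suffices to argue along a subsequence as in Lemma 2. Put $N=\bar w^2r^2\tau$. Then

$$I_0^2\Gamma/N\to\int_0^1\chi(2-\chi)>0,\qquad I_0^2\Gamma_0/N\to\int_0^1(2-\chi)^2.\tag{3.4}$$

By convexity $0\le\chi(s)\le1-s$. The first limit is thus at most $\frac23$ and the second at least $\frac73$, which proves the last assertion of ii).

We first obtain the lower bound in i). Choose $\bar\sigma<1$ and smooth functions $\bar\alpha,\bar\beta$ on $[0,\bar\sigma]$ such that

- $\bar\alpha$ is non-decreasing, vanishes only at $0$, and is less than $2-\chi$;
- $\bar\beta$ is non-increasing, vanishes only at $\bar\sigma$, and is less than $\chi$.

This can be done with $\int\bar\alpha\bar\beta$ arbitrarily close to $\int\chi(2-\chi)$. Since $r=o(\tau)$, the functions $\alpha(t)=r\bar\alpha(t/\tau)$ and $\beta(t)=r\bar\beta(t/\tau)$ eventually satisfy the hypotheses of Theorem 1, with $\sigma=\tau\bar\sigma$. They give

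$$\mathcal A=r^2\tau\int\bar\alpha\bar\beta,\qquad\mathcal B=O(r^4/\tau)=o(\mathcal A).$$

By (2.4) and (3.4), $V_L^s-1/I_0\ge(1-o(1))\Gamma$.

For the upper bounds, let $j$ be $0$ or $1$, and form $\phi_q$ with the unnormalized weight $w=w_0+j\mu$. By Lemma 2, $\mu=O(\bar wr)$ and $\mu'=O(\bar w^2r)=o(\bar w)$. Thus $w\sim\bar w$ and $w'=O(\bar w)$ on $[0,\tau]$, and $\int w\to I(G)$.

Let $q$ belong to any $F\in\mathcal P$. Put $v=q-q_0$ on $[0,\tau]$ and $v=0$ elsewhere, so that $-\Delta_-\le v\le\Delta_+$ on $[0,\tau]$. Define

$$M(t)=j\int_0^t\frac{\mu}{h_0},\qquad Z(t)=\int_0^{t\wedge\tau}vw',\qquad\Psi=-h_0'+M+wv-Z .$$

Both $M$ and $Z$ are uniformly $O(\bar wr\tau)$, and hence $o(\sqrt N)$. Here and below the error terms are uniform in $q$.

We claim that $\phi_q^2\le\Psi^2$. We have $\phi_{q_0}=-h_0'+M$, and integration by parts gives

$$\phi_q(t)-\phi_{q_0}(t)=w(t)(q-q_0)(t)-\int_{[0,t)}(q-q_0)\,dw .$$

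For $t\le\tau$ this says that $\phi_q=\Psi$. For $t>\tau$ it gives $\phi_q\le\Psi$, by (3.1) and $q\le q_+$. Also, for $t>\tau$,

$$\phi_q(t)\ge\phi_q(\tau)\ge\bar wa-O(\bar wr)>0 .$$

This proves the claim.

Now integrate by parts, using the constancy of $h_0w_0$ on $[0,\tau]$ and the definition of $\mu$:

$$-\int_0^1h_0'M=j\int\mu,\qquad-\int_0^1h_0'(wv-Z)=-\int_0^\tau v\,(h_0w)'=\frac j2\int_0^\tau w_0^2(\Delta_--\Delta_+)v .$$

Also $\int(M+wv-Z)^2=\int w_0^2v^2+o(N)$. Hence

$$\int_0^1\Psi^2=I_0+2j\int\mu+\int_0^\tau w_0^2\big[v^2+j(\Delta_--\Delta_+)v\big]+o(N).\tag{3.5}$$

Note that $I_0+2j\int\mu\le(\int w)^2/I_0$.

If $j=1$, the bracket in (3.5) satisfies

$$v^2+(\Delta_--\Delta_+)v=\Delta_+\Delta_--(\Delta_+-v)(v+\Delta_-)\le\Delta_+\Delta_- .\tag{3.6}$$

Divide (3.5) by $(\int w)^2$ and use (2.2) to get $V(m_*,F)\le1/I_0+\Gamma+o(N)$ throughout $\mathcal P$. This proves i).

If $j=0$, the bracket is at most $\max(\Delta_+,\Delta_-)^2=\Delta_-^2+o(r^2)$, since $\chi\le2-\chi$. So $V(m_0,F)\le1/I_0+\Gamma_0+o(N)$.

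For the reverse inequality, take the symmetric $F$ with $q=\max(0,q_-)$ on $[0,\tau-\tau^2)$ and $q=q_0$ thereafter. Then $\phi_q=\Psi$ everywhere, and $v=-\Delta_-$ on $[0,\tau]$ outside a set of length $O(r+\tau^2)=o(\tau)$. Now (3.5) completes the proof of ii). □

**COROLLARY 1.** Assume A), B) and D), and that $\xi$ has three continuous derivatives in a neighbourhood of zero. Put $\kappa=\xi'(0)^2-\xi'''(0)$, which is then positive. As $(\varepsilon,\delta)\to(0,0)$,

$$V_L-\frac1{I_0}\sim\frac{200}{231}\,g(0)\Big(\frac{\xi'(0)}{I(G)}\Big)^2\Big(\frac{45}\kappa\Big)^{1/5}r^{11/5},\qquad\frac{\Gamma_0}{\Gamma}\to\frac{5437}{800}.$$

*Proof.* Concavity gives $\xi'(0)>0\ge\xi'''(0)$. We have $2(\xi'g)(x)=\gamma[\xi'(0)-\kappa x^2/2+o(x^2)]$, and $q_+(\tau s)-\delta=as+o(a)$ uniformly in $s$. Hence, for some $c$ not depending on $s$,

$$\Lambda(\tau s)=c(1-s)+\gamma^2\kappa a^3(1-s^3)/6+o(a^3).$$

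By (3.3), $\eta(0^+)=\xi(r-\delta)=O(r)=o(\|\eta\|)$. Using this in (3.2) to determine $c$ gives

$$\eta(\tau s)=\kappa a^3(s-s^3)/6+o(a^3+\|\eta\|).$$

Thus $\|\eta\|=O(a^3)$, and (3.3) becomes

$$\Delta_+(\tau s)=\frac{\kappa a^5}{24}\int_s^1(1-u^2)^2\,du+o(a^5).$$

Therefore $r\sim\kappa a^5/45$ and $\chi(s)=1-(15s-10s^3+3s^5)/8$. The integrals in (3.4) are $100/231$ and $5437/1848$. Finally, $\tau\sim2g(0)a$, and $\bar w\to\xi'(0)$ because $\bar wa\sim\psi_0(a)=\xi(a-\delta)$. □

**Remarks:**

2. For $G=\Phi$ we have $\xi'(0)=I(G)=\kappa=1$, which gives the constants quoted in Section 1.

3. For the density proportional to $\exp(-|x|^k/k)$, $1<k<2$, we find directly that $\bar w\sim a^{k-2}$ and $\eta(\tau s)=a^{k-1}(s^{k-1}-s+o(1))$. Then $r\asymp a^{k+1}$ by (3.3), and $V_L-1/I_0$ has the exact order $r^{(4k-1)/(k+1)}$.

4. Under the present conditions an R-estimator attains $1/I_0$ (Collins and Wiens, Theorem 3). So $\Gamma$ is also the asymptotic loss of the best L-estimator against that R-estimator.

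## 4. THE MINIMAX L-ESTIMATOR IN LARGE NEIGHBOURHOODS

We now restrict $F$ to $\mathcal P^s$, and drop B), C) and D). Let $x_\varepsilon$ be the least positive root of $G(x)-xg(x)=\frac12+\varepsilon$. In addition to A), we assume:

**E)** i) $\varepsilon\ge\frac18$ and $G(\delta)\ge1-2\varepsilon$.

  ii) $r+\delta\ge G^{-1}(1-\varepsilon)$.

  iii) $\xi(x)(1-G(x)+\varepsilon)>g(x)$ for all $x\ge x_\varepsilon$.

Examples are given in Corollary 2. For $0<b<1-2\varepsilon$, consider on $[0,b]$ the system

$$m'=\frac{m^2q_+}{2S},\qquad R'=-(1-t)\,m\,q_+',\qquad R(b)=0,\qquad\text{where }S=(1-t)mq_++R.\tag{4.1}$$

Solve it backwards from any value $m(b)>0$. Then $R\ge0$, so that

$$0<\frac{m'}m\le\frac1{2(1-t)}.\tag{4.2}$$

The solution therefore exists on all of $[0,b]$ and depends continuously on $b$. The system is homogeneous in $(m,R)$, so we may normalize it by $\int_0^bm=1$. Let $m_b$ be this solution, extended by zero to $(b,1)$, and put

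$$V_b=(1-b)\,m_b(b)^2\,q_+(b)^2 .$$

**THEOREM 3.** Assume A) and E). Then $\sup_{\mathcal P^s}V(m_b,F)=V_b$ for every $b\in(0,1-2\varepsilon)$, and

$$V_L^s=\min_{0<b<1-2\varepsilon}V_b .$$

The minimum is attained at a single point $b^*$. Up to null sets, $m_{b^*}$ is the only weight function which is minimax over $\mathcal P^s$.

*Proof.* We first find the maximum variance of $m=m_b$. Put $n=m-(1-t)m'$. Then $S'=-nq_+$. Since $b<\frac34$, (4.2) gives $0<n\le m\le2m(0)$ on $[0,b]$.

Let $q$ belong to a member of $\mathcal P^s$, and put $Z(t)=\int_0^tqm'$. Then $\phi_q=mq-Z$ on $[0,b]$. Beyond $b$, $\phi_q$ is a non-negative constant not exceeding $m(b)q_+(b)-Z(b)$. Using $\int_0^bZ^2+(1-b)Z(b)^2=2\int_0^b(1-t)ZZ'$, we get

$$V(m,F)\le V_b+\int_0^b(m^2q^2-2nqZ)-2S(b)Z(b).$$

By (4.1), $2(SZ)'=m^2qq_+-2nq_+Z$. Therefore

$$V(m,F)\le V_b+\int_0^b(q_+-q)(2nZ-m^2q),\tag{4.3}$$

with equality if $q(b)=q_+(b)$. Since $q$ is non-decreasing, $Z\le q\,(m-m(0))\le mq/2$. The integrand in (4.3) is thus non-positive, and $V(m,F)\le V_b$.

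Now let $0<T<b$, and suppose that

$$q=0\ \text{ on }[0,T),\qquad q=q_+\ \text{ on }[T,b].\tag{4.4}$$

Then the integrand vanishes and $V(m,F)=V_b$. By E) i), $q_-\le0$ on $[0,b]$, and by E) ii), $q_-\le r\le q_+(b)$ everywhere. So every finite, non-decreasing, right-continuous continuation of (4.4) which stays below $q_+$ belongs to a member of $\mathcal P^s$. This proves the first assertion.

We next construct a least favourable distribution for $T$. We need the following consequence of E) iii):

$$\text{if }\ t\,q_+'(t)\ge q_+(t),\ \text{ then }(1-s)q_+'(s)\text{ has a positive derivative for }t\le s<1-2\varepsilon.\tag{4.5}$$

Indeed, with $x=q_+(t)-\delta$, the hypothesis reads $G(x)-\frac12-\varepsilon\ge(x+\delta)g(x)$, which forces $x\ge x_\varepsilon$. In the same variable $(1-t)q_+'(t)=(1-G(x)+\varepsilon)/g(x)$, whose derivative is positive by E) iii).

For each $b$, define $P$ and $W$ on $[0,b]$ by the linear system

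$$P'=p,\qquad W'=m(pq_++Pq_+'),\qquad P(0)=W(0)=0,$$

where

$$p=\frac{1-q_+'Y}{q_+S},\qquad Y=(1-t)W+PR .$$

Write $p_b$ for $p$. It is jointly continuous in $(t,b)$, and $p_b(0)>0$. Differentiation gives

$$Y'=pS-W,\qquad(q_+Y)'=1-q_+W.\tag{4.6}$$

Suppose that $p_b$ has a first zero $t$. On $(0,t]$ we have $W>0$ and $Y\ge(1-s)W$, where $s$ is the argument. By (4.6), $q_+Y\le t$ at $t$, whereas $q_+'Y=1$ there. Hence $tq_+'(t)\ge q_+(t)$, and (4.5) gives $(1-t)q_+''>q_+'>0$ at $t$. Consequently

$$(q_+'Y)'=q_+''Y-q_+'W\ge[(1-t)q_+''-q_+']\,W>0\quad\text{at }t .$$

So $p_b$ changes sign at its first zero, unless that zero is $b$. Also, $p_b$ has no zero when $b$ is small, because $q_+(0)=r>0$.

On the other hand, suppose that $p_b>0$ on $[0,b]$. Then (4.6) gives $(q_+Y)'\ge1-q_+Y/(1-t)$, so that $q_+Y\ge-(1-t)\log(1-t)$. Since $q_+'Y<1$, we obtain

$$\frac{q_+'(b)}{q_+(b)}<\frac1{-(1-b)\log(1-b)} .$$

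This cannot hold for all $b<1-2\varepsilon$, since $\log q_+(b)\to\infty$ as $b\to1-2\varepsilon<1$.

There is therefore a least $b=b^*>0$ for which $p_b$ has a zero in $[0,b]$. By continuity $p_{b^*}\ge0$, so its first zero is $b^*$. From now on $b=b^*$. We have shown that

$$p>0\text{ on }[0,b),\qquad(1-b)\,q_+'(b)\,W(b)=q_+'(b)Y(b)=1,\qquad b\,q_+'(b)\ge q_+(b).\tag{4.7}$$

Let $T$ have density $p/P(b)$ on $(0,b)$. Define $q_T$ by (4.4) on $[0,b]$, and by

$$q_T(t)=q_+(b)+(1-b)\,q_+'(b)\log\frac{1-b}{1-t}\qquad(b<t<1).$$

By (4.5) and (4.7), $q_T\le q_+$. So $q_T$ belongs to some $F_T\in\mathcal P^s$, and $V(m_b,F_T)=V_b$. Let $\phi_T=\phi_{q_T}$ be formed with $m_b$, and put

$$H_T(t)=P(b)\int_t^1\phi_T\ \ge0 .$$

For $T\le t\le b$,

$$\phi_T(t)=m(T)q_+(T)+\int_T^tm\,q_+',\qquad\int_t^1\phi_T=(1-t)\phi_T(t)+R(t).$$

It follows that

$$\int_T^1\phi_T=S(T),\qquad\int_0^tp(T)\phi_T(t)\,dT=W(t),\qquad\int_0^tp(T)\Big(\int_t^1\phi_T\Big)dT=Y(t).$$

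Hence $E[H_T\,dq_T]$ has density $pq_+S+q_+'Y=1$ on $(0,b)$, the first term coming from the jump at $T$. On $(b,1)$ its density is $(1-b)q_+'(b)W(b)=1$.

Lemma 1 now applies. The identity in (2.3), with $m=m_b$, gives $P(b)V_b=1$. So $E\int(H_T')^2=P(b)^2V_b=1/V_b$, and every weight function $\tilde m$ satisfies $EV(\tilde m,F_T)\ge V_b$. Thus $V_L^s=V_{b^*}$.

If $\tilde m$ is also minimax, there is equality in the Cauchy–Schwarz inequality of Lemma 1. Then, for a constant $c$ and almost every $T$, we have $\tilde m\,dq_T=c\,m_b\,dq_T$. Since $q_T'>0$ almost everywhere on $(T,1)$, and $T$ may be arbitrarily small, $\tilde m=cm_b$ almost everywhere. Normalization gives $c=1$. Distinct values of $b$ give distinct functions $m_b$, so the minimizing $b$ is unique. □

**COROLLARY 2.** The conclusions of Theorem 3 hold in each of the following cases:

i) $\varepsilon\ge\frac14$, $\delta\ge0$, and $G$ satisfies A) and is strongly unimodal;

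ii) $\varepsilon\ge\frac14$, $\delta\ge0$, and $G$ is a $t$-distribution on $\nu\ge1$ degrees of freedom;

iii) $G=\Phi$, $\varepsilon\ge\frac18$ and $\Phi(\delta)\ge1-2\varepsilon$.

*Proof.* In all three cases $G(x)-xg(x)$ is non-decreasing for $x>0$, its derivative being $x\xi g$.

If $\varepsilon\ge\frac14$, then E) i) and ii) are immediate. For $x\ge x_\varepsilon$ we have $G(x)-\frac12\ge xg(x)+\frac14$. This implies

$$xg(x)<\tfrac14\le\varepsilon,\qquad G(x)-\tfrac12>2xg(x).\tag{4.8}$$

Suppose that $x\xi(x)\le1$. In case i), $g(y)\le g(x)\exp(1-y/x)$ on $[0,x]$. In case ii), $x\le1$, and so $g(y)\le g(0)\le2g(1)\le2g(x)$. Either bound, integrated over $[0,x]$, contradicts (4.8). Thus $x\xi(x)>1$ and $g(x)/\xi(x)<xg(x)<\varepsilon$, which gives E) iii).

In case iii), $G(1)-g(1)<.6<\frac58$, so $x_\varepsilon>1$. The function $g(x)/x-1+G(x)$ is decreasing, and is less than $.09$ at $x=1$. This gives E) iii). The function $U=2(1-\Phi)$ is log-concave with $U(0)=1$, so that

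$$U(r+\delta)\le U(r-\delta)U(\delta)^2\le16\varepsilon^2(1-2\varepsilon)\le2\varepsilon .$$

This is E) ii). □

**Remarks:**

5. The minimax estimator trims a proportion $(1-b^*)/2$ from each tail. Its weights increase strictly from the median to the trimming points, and $m_{b^*}'(0)>0$. By contrast, $m_0'(0)=0$ whenever $F_0$ has the form (2.1). So wherever both (2.1) and Theorem 3 apply, $m_0$ is not minimax among L-estimators over $\mathcal P^s$.

6. Each least favourable $F_T$ has an atom of mass $T$ at the origin, with a gap on either side. For larger $|x|$ it follows the boundary of the neighbourhood, and it ends in exponential tails.
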